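\documentclass[11pt]{article}

\usepackage[utf8]{inputenc}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amsthm,amssymb,bm}
\usepackage{algorithm}
\usepackage{algpseudocode}
\usepackage[a4paper, left=3cm, right=2.5cm, top=3cm, bottom=3cm]{geometry}
\usepackage[round]{natbib}
\usepackage{hyperref}

\newtheorem{thm}{Theorem}
\theoremstyle{definition}
\newtheorem{dfn}{Definition}

\newcommand{\N}{\mathbb{N}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\aut}{\mathcal{A}}
\newcommand{\mach}{\mathcal{M}}
\newcommand{\lng}{\mathcal{L}}
\newcommand{\res}{\mathcal{R}}
\newcommand{\X}{\mathcal{X}}
\newcommand{\Suf}{\mathcal{S}}
\newcommand{\act}{\mathrm{act}}
\newcommand{\shift}{\mathrm{shift}}
\newcommand{\out}{\mathrm{out}}
\newcommand{\one}{\vec 1}

\begin{document}

\title{A Decoding Proof for Reservoir Stack Machines}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
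A reservoir stack machine couples a fixed recurrent network with a stack that is operated by four
classifiers. The main theorem of Paaßen, Schulz, and Hammer states that such a machine can simulate
any LR(1)-automaton if the reservoir separates the suffixes occurring in the rules. However, their
proof rebuilds the rules from affine functions and then compares two algorithms by induction.
In this paper, we replace this argument with a single step: decode each reservoir state to some word
that produces it, and ask the automaton what to do on that word. The decoded word may be wrong, but
the answer is always right. The proof takes a few lines and does not need separation to be linear.
We also spell out two conventions that the original proof uses tacitly, and we show that the theorem
is false without either one.
\end{abstract}

\section{Introduction}

Echo state networks are recurrent networks in which only the output layer is trained \citep{ESN}.
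Their memory fades, so they need an external store for tasks like parsing. The \emph{reservoir stack
machine} (RSM) of \citet{RSM} supplies this store in the form of a stack. The main theorem of that
work (Theorem~3) says that an RSM with a suitably separating reservoir can simulate any
LR(1)-automaton.

The original proof, which is the only one we know of, has three parts. It translates the rule list
into sign tests of affine functions. It then shows by induction over loop iterations, distinguishing
whether a rule matches or not, that parser and machine hold the same stack. Finally, it compares
their outputs.

In this paper, we let the classifiers \emph{call} the automaton, so that there is no translation to
verify. This rests on two observations. First, parser and machine execute the same loop, except that
the parser looks at words and the machine at their reservoir states. Second, the parser treats any two
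words with the same state alike, so the machine may hand it any word that fits the state it sees.

Our contributions are the following.
\begin{itemize}
\item We prove the main theorem of \citet{RSM} by decoding (Theorem~\ref{thm:main}). The proof uses
no lemma and no induction, and it also covers reservoirs whose separation is not linear.
\item We shorten the proof of the companion result that reservoir memory machines cannot recognize
palindromes, replacing eleven cases with one sentence (Theorem~\ref{thm:rmm}).
\item We state two conventions on which the original proof of the main theorem relies, one on the
timing of pushes and one on the end marker. We show that neither can be dropped
(Theorem~\ref{thm:counter}).
\end{itemize}

We stress what the last point means. With the pseudocode of \citet{RSM} taken to the letter, their
theorem does not hold. We prove it in the reading that their own proof uses, and we assume nothing
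beyond that proof. Theorem~\ref{thm:main} does not depend on our other two theorems.

Section~\ref{sec:background} collects definitions and related work, Section~\ref{sec:method}
contains the proofs, and the appendix contains the counterexamples.

\section{Background and Related Work}
\label{sec:background}

We first place our argument in the literature. Then we define automata, reservoirs, and stack
machines. All of these models are taken from \citet{RSM}.

\subsection{Computational Power of Memory-Augmented Networks}

With hand-picked rational weights, a recurrent network is as powerful as a Turing machine
\citep{RecTuring}. Contractive networks, by contrast, can be approximated by machines that only see a
bounded suffix of their input \citep{DMM}. One remedy is an external memory, such as a differentiable
stack \citep{Pushdown,DeepStacks}. For reservoirs, \citet{RMM} showed that finitely many memory rows
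suffice to simulate finite state machines, and \citet{RSM} moved on to stacks and LR parsing
\citep{LR}.

The idea of letting the machine copy the parser move for move is due to \citet{RSM}. Our tool is not
new, either. It is the elementary fact that a function factors through a map whenever it is constant
on the fibers of that map. The same fact underlies the quotient automaton of \citet{Nerode} and state
abstraction in reinforcement learning \citep{Abstraction}. Closest to our setting, \citet{RMM} define
classifiers by nearest-neighbor lookup among the states of finitely many short words, which their
reservoir keeps apart. In our case, stacks are unbounded and different stacks may share a state.

\subsection{LR(1)-automata}

Let $\Sigma$ (terminals) and $\Phi$ (nonterminals) be disjoint finite sets and let
$\Gamma = \Sigma \cup \Phi$. We write $\varepsilon$ for the empty word, $\#$ for the end marker, and
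$\vec 0 \notin \Phi$ for `push nothing'. A stack is a word with its top on the right. Popping more
symbols than there are leaves it empty. Both models in this paper are instances of
Algorithm~\ref{alg:loop}.

\begin{algorithm}
\caption{The stack loop. The functions $\act$, $\shift$, and $\out$ take as arguments the input read
so far, $\bar u \in \Sigma^* \cup \Sigma^*\#$, and the stack $\bar s \in \Gamma^*$.}
\label{alg:loop}
\begin{algorithmic}[1]
\Function{run}{$\act$, $\shift$, $\out$, word $w_1 \ldots w_T \in \Sigma^*$}
\State $\bar s \gets \varepsilon$ and $w_{T+1} \gets \#$.
\For{$t \gets 1, \ldots, T+1$}
\State $\bar u \gets w_1 \ldots w_t$.
\While{$(j, A) := \act(\bar u, \bar s)$ differs from $(0, \vec 0)$}
\State Pop $j$ symbols from $\bar s$. Then push $A$, unless $A = \vec 0$.
\EndWhile
\State $y_t \gets \out(\bar u, \bar s)$.
\State If $\shift(\bar u, \bar s) = 1$, push $w_t$.
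\EndFor
\State \Return $y_1, \ldots, y_{T+1}$.
\EndFunction
\end{algorithmic}
\end{algorithm}

\begin{dfn}[LR(1)-automaton]
An \emph{LR(1)-automaton} $\aut = (\Phi, \Sigma, R, F)$ has a set $F \subseteq \Phi$ of accepting
nonterminals and a finite list $R$ of rules
$(\bar r, x, j, A) \in \Gamma^* \times (\Sigma \cup \{\varepsilon\}) \times \N_0 \times \Phi$.
It runs Algorithm~\ref{alg:loop} with the following functions.
\begin{itemize}
\item $\act_\aut(\bar u, \bar s) = (j, A)$ for the first rule $(\bar r, x, j, A)$ such that $\bar r$
is a suffix of $\bar s$ and $x$ is a suffix of $\bar u$. If there is none, the value is $(0, \vec 0)$.
\item $\shift_\aut(\bar u, \bar s) = 1$.
\item $\out_\aut(\bar u, \bar s) = 1$ if $\bar s \in F$, and $0$ otherwise.
\end{itemize}
We write $\aut(\bar w)$ for the last output on input $\bar w$. Further, $\Suf$ denotes the set of all
$\bar r$ and $\X$ the set of all $x$ that occur in the rules.
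\end{dfn}

This is Algorithm~1 of \citet{RSM}. Their test $x \in \{w_t, \varepsilon\}$ says that $x$ is a suffix
of $\bar u$, and their final stack is $A\#$ exactly if $\bar s = A$ before the last shift.

\subsection{Echo State Networks}

From now on, symbols are vectors, i.e.\ $\Gamma \subset \R^n$, and $\#$ is coded by the zero vector.

\begin{dfn}[Reservoir]
A \emph{reservoir} $\res = (\bm U, \bm W, \sigma)$ consists of $\bm U \in \R^{m \times n}$,
$\bm W \in \R^{m \times m}$, and a function $\sigma : \R \to \R$ that acts on each coordinate.
Reading $\vec x$ changes the state $\vec h$ to $\sigma(\bm U \vec x + \bm W \vec h)$. The
\emph{representation} $h(\bar z)$ of a word is the state reached from $\vec 0$ by reading $\bar z$.

The reservoir has the \emph{echo state property} on an alphabet if there are a compact set
$\mathcal H \ni \vec 0$ that is closed under reading symbols and a sequence $\delta_t \to 0$, such
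that any two states in $\mathcal H$ are at most $\delta_t$ apart after reading the same $t$ symbols.
\end{dfn}

\subsection{Reservoir Stack Machines}

\begin{dfn}[Reservoir stack machine]
An RSM $\mach$ consists of a reservoir with the echo state property on $\Gamma$ and four functions
$c^\text{pop}$, $c^\text{push}$, $c^\text{shift}$, and $c^\text{out}$ on $\R^{2m}$, with values in
$\{0, \ldots, J\}$ for some $J$, in $\Phi \cup \{\vec 0\}$, in $\{0, 1\}$, and in $\R$, respectively.
It runs Algorithm~\ref{alg:loop} with
\begin{align*}
\act_\mach(\bar u, \bar s) &= (c^\text{pop}, c^\text{push})\big(h(\bar u), h(\bar s)\big), \\
\shift_\mach(\bar u, \bar s) &= c^\text{shift}\big(h(\bar u), h(\bar s)\big), \\
\out_\mach(\bar u, \bar s) &= c^\text{out}\big(h(\bar u), h(\bar s)\big).
\end{align*}
It \emph{simulates} $\aut$ if its last output is $\aut(\bar w)$ for every $\bar w \in \Sigma^*$.
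\end{dfn}

This is Algorithm~2 of \citet{RSM}, whose variables $\vec h_t$ and $\vec g_t$ store $h(\bar u)$ and
$h(\bar s)$, read with the first of the following two conventions.

\paragraph{(C1) Pop and push are decided on the same stack.}
The printed pseudocode calls $c^\text{push}$ only after the pop, when the matched suffix may be gone.
The original proof evaluates both classifiers before the pop, and so does the original training
procedure (Algorithm~4 there). We do the same.

\paragraph{(C2) The end marker is not mistaken for a lookahead letter.}
That is, $h(\bar w\#) \neq h(\bar z x)$ for all $\bar w \in \Sigma^*$, $\bar z \in \Gamma^*$, and
$x \in \X \cap \Sigma$. The original hypotheses only mention words without $\#$. However, the original
proof applies its test for `ends in $x$' to $h(\bar w\#)$ as well and relies on a negative answer,
which implies (C2).

\section{Method}
\label{sec:method}

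Our method is to turn states back into words.

\begin{dfn}[Decoder]
For $\vec v \in \R^m$, let $d(\vec v)$ be the first word of $\Gamma^*$, ordered by length and then
alphabetically, whose representation is $\vec v$. If there is no such word, let
$d(\vec v) = \varepsilon$.
\end{dfn}

As an example, consider a reservoir that stores exactly the last three symbols, and the rule
$(aSb, \varepsilon, 3, S)$ from a parser for $a^nb^n$. The state of the stack $aaaSb$ is decoded to
$aSb$. This is the wrong stack. Nevertheless, the parser responds to it with `pop three symbols and
push $S$', which is the right instruction for the true stack.

\subsection{Theory}
\label{sec:theory}

We now prove both results of \citet{RSM}: a memory of fixed size is too weak for LR(1)-automata, but
a stack is enough. We start with the negative result.

\begin{dfn}[Reservoir memory machine]
A \emph{reservoir memory machine} (RMM) consists of a reservoir with the echo state property on
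$\Sigma$, an address function $c : \R^m \to \{0, \ldots, K\}$, and an output function
$o : \R^m \to \R$. It starts in state $\vec 0$ with $K$ unused memory rows. For each symbol, it
updates its state $\vec h$ via the reservoir. If $c(\vec h) > 0$, it then writes $\vec h$ to row
$c(\vec h)$ if that row is unused, and otherwise replaces $\vec h$ with the content of that row
(a \emph{recall}). Finally, it outputs $o(\vec h)$.
\end{dfn}

Let $\lng$ consist of the words $\bar v \$ \bar v^\text{rev}$, where $\bar v \in \{a, b\}^*$ and
$\bar v^\text{rev}$ is its reversal. This is the language of the LR(1)-automaton with $F = \{S\}$ and
the rules $(\$, \varepsilon, 1, S)$, $(aSa, \varepsilon, 3, S)$, and $(bSb, \varepsilon, 3, S)$.
The next proof keeps the original strategy and only removes the case analysis.

\begin{thm}[Theorem 2 of \citealp{RSM}]\label{thm:rmm}
No RMM with uniformly continuous $o$ has last output $1$ on all words in $\lng$ and last output $0$ on
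all other nonempty words.
\end{thm}

\begin{proof}
Assume that there is one. Suppose that it performs a recall on some $\bar w \in \lng$, the last one at
time $t'$, of a row written at time $t < t'$. Delete the letters $t+1, \ldots, t'$ from $\bar w$. After
$t$ letters of the shorter word, the machine has the same state as after $t'$ letters of $\bar w$, and
no additional row is in use. Hence it reads the rest with the same states and without recall, and it
accepts. But deleting a nonempty block either removes the $\$$ or moves it off center, a contradiction.

So there is no recall on words in $\lng$ or on their prefixes. Therefore
$o(h(a^T\$a^T)) = 1$ and $o(h(ba^T\$a^T)) = 0$ for all $T$. These two states are at most
$\delta_{2T+1} \to 0$ apart, which contradicts uniform continuity.
\end{proof}

For the main theorem, we recall the original notion of a sufficiently rich reservoir.

\begin{dfn}[Separating reservoir]
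A reservoir is \emph{$\bar p$-separating} if there is an affine function $f_{\bar p} : \R^m \to \R$
such that, for all $\bar z \in \Gamma^*$, we have $f_{\bar p}(h(\bar z)) > 0$ if and only if $\bar p$
is a suffix of $\bar z$.
\end{dfn}

\begin{thm}[Theorem 3 of \citealp{RSM}]\label{thm:main}
Let $\aut$ be an LR(1)-automaton and let $\res$ be a reservoir with the echo state property on
$\Gamma$, such that
\begin{itemize}
\item[(a)] $\res$ is $\bar p$-separating for all $\bar p \in \X \cup \Suf$, and
\item[(b)] no word in $F$ has the same representation as a word in $\Gamma^* \setminus F$.
\end{itemize}
Then, under the conventions (C1) and (C2), some RSM $\mach$ over $\Sigma$ and $\Phi$ with the
reservoir $\res$ simulates $\aut$.
\end{thm}

\begin{proof}
We set $c^\text{shift} = 1$ and
\[
(c^\text{pop}, c^\text{push})(\vec h, \vec g) = \act_\aut\big(d(\vec h), d(\vec g)\big), \qquad
c^\text{out}(\vec h, \vec g) = \out_\aut\big(d(\vec h), d(\vec g)\big).
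\]
For $\bar z \in \Gamma^*$, the words $\bar z$ and $d(h(\bar z))$ have the same representation. So they
have the same suffixes in $\X \cup \Suf$ by (a), and both or neither lie in $F$ by (b). For
$\bar z \in \Sigma^*\#$, neither word ends with a letter from $\X$ by (C2). The automaton tests nothing
else. Hence, for all $\bar u$ and $\bar s$,
\[
\act_\mach(\bar u, \bar s) = \act_\aut\big(d(h(\bar u)), d(h(\bar s))\big) = \act_\aut(\bar u, \bar s),
\]
and likewise $\out_\mach = \out_\aut$. Thus, $\mach$ and $\aut$ run Algorithm~\ref{alg:loop} with the
same three functions.
\end{proof}

Note that machine and automaton agree on every stack and every output, not just on the last output.
Note also that we never used that $f_{\bar p}$ is affine. The theorem therefore remains true if (a) is
weakened to the requirement that words with equal representations have the same suffixes in
$\X \cup \Suf$.

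\subsection{Implementation}

To evaluate the classifiers, one does not have to search for $d(\vec v)$. By the proof, it is enough
to know the answers to the automaton's tests. If these are read off the signs of the $f_{\bar p}$ and
a comparison with the states $h(A)$ for $A \in F$, one recovers the classifiers of \citet{RSM}.

Further, the hypotheses can be met for every automaton by a standard delay line. Code the symbols
one-hot, and let $k \geq 2$ bound the length of the words in $\Suf$. Let $\sigma$ be the identity and
let the state consist of $k$ blocks of size $n$, where $\bm U$ writes the input to the first block and
$\bm W$ moves each block to the next, dropping the last. The initial state is gone after $k$ steps,
which gives the echo state property. For (a), let $f_{\bar p}$ count the positions at which $\bar p$
agrees with the last $|\bar p|$ symbols and subtract $|\bar p| - \frac12$. For (b), the one-letter word
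$A$ is the only word with first block $A$ and second block zero. For (C2), the first block is zero
after $\#$ but not after a letter.

\section{Conclusion}

We have proved that reservoir stack machines simulate LR(1)-automata by composing the automaton with a
decoder. All that the reservoir has to do is to avoid merging words which the automaton's tests tell
apart. Like the original proof, ours shows that suitable classifiers exist and leaves open how much
data is needed to learn them. Future work could study this question, for which the geometry of the
separation is likely to matter.

\appendix

\section{Counterexamples}

To confirm that (C1) and (C2) are not artifacts of a particular proof, we show that without them there
may be no suitable classifiers at all. The first example is a binary counter, which exploits the known
exponential succinctness of unary pushdown automata \citep{Unary}. The second uses a standard pumping
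argument on stack heights.

\begin{thm}\label{thm:counter}
Theorem~\ref{thm:main} becomes false
(i) if $c^\text{push}$ is evaluated after the pop, even when (C2) holds, and
(ii) if (C2) is dropped, even when (C1) holds.
\end{thm}

\begin{proof}
\emph{The reservoir.} Let $\Sigma = \{a\}$ and code $\Gamma$ one-hot in $\R^n$ with $n = |\Gamma|$.
For an input vector $x$, let $x'$ be $x$ with its $a$-coordinate set to zero, and let $|x'|$ be the sum
of the coordinates of $x'$. Let $\sigma(z) = \min\{1, \max\{0, z+1\}\}$, let $\one$ be the all-ones
vector, and update states in $\{0,1\}^{2n}$ by
\[
(\vec p, \vec q) \mapsto \big(\sigma(-x'),\ \sigma(\vec p - |x'| \cdot \one)\big).
\]
The initial state is forgotten after two steps, so the echo state property holds. For all words
$\bar z$, all $B \in \Phi$, and all $C \in \Gamma$, we obtain
\[
h(\bar z a) = h(\bar z\#) = (\one, \one), \qquad
h(B) = (\one - B, \vec 0), \qquad
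h(\bar z C B) = (\one - B, \one - C').
\]
Thus, nonempty words have $n^2$ representations, all different from $h(\varepsilon)$. Within
$\Gamma^*$, the words ending in $a$, the words ending in $BB$, and the single word $B$ each form the
full preimage of one vertex of the cube $\{0,1\}^{2n}$. A hyperplane separates any vertex from the
others. Hence (b) holds, and (a) holds if all words in $\X \cup \Suf$ have the form $\varepsilon$, $a$,
or $BB$.

\emph{The common argument.} Let $\aut$ accept $a^N$ but no longer word, and assume that a machine with
this reservoir simulates $\aut$. Its input state is always $(\one, \one)$. So each of its runs, up to
the last output, is an initial part of one infinite run with $y_{T+1} = \aut(a^T)$ for all $T$. Split
this run into \emph{moves}, each being either one pop-and-push step or one output-and-shift step. A move
pushes at most one symbol, after its pops. Let $\vec g_i$ represent the stack after $i$ moves. Then
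$\vec g_i$ determines whether the next move produces an output, and which. It suffices to show that
the sequence $\vec g_i$ is periodic from some index $i \leq N$ on. Indeed, the output $y_{N+1} = 1$ is
produced after at least $N$ moves and would then recur infinitely often, a contradiction.

\emph{(i)} Let $\Phi = \{A_0, \ldots, A_7\}$ and $F = \{A_7\}$, with the rules
$(a, \varepsilon, 1, A_0)$ and $(A_kA_k, \varepsilon, 2, A_{k+1})$ for $0 \leq k \leq 6$. This automaton
counts in binary and accepts only $a^{128}$. Since $\X = \{\varepsilon\}$, (C2) holds trivially. There
are $9^2 + 1 = 82 < 128$ representations, so it is enough to show that $\vec g_i$ determines
$\vec g_{i+1}$.

Because $c^\text{push}$ is evaluated after the pop, only one symbol can ever be placed on a given stack
$\bar s$: the value of $c^\text{push}$ at $\bar s$ if that is nonzero, and $a$ otherwise. So all stacks
are prefixes of one infinite word, in which the representation of each prefix determines that of the
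next. If $c^\text{pop}$ is zero on all nonempty prefixes, nothing is ever removed and the claim follows.
Otherwise, let $\ell \geq 1$ be the smallest length at which $c^\text{pop}$ is positive. The stack never
grows beyond height $\ell$. If two prefixes of lengths $1 \leq k < k' \leq \ell$ had the same
representation, so would those of lengths $\ell - (k' - k)$ and $\ell$, contrary to the choice of
$\ell$. Hence $\vec g_i$ determines the entire stack, and with it $\vec g_{i+1}$.

\emph{(ii)} Let $\Phi = F = \{A\}$ and $R = [(a, a, 1, A), (a, \varepsilon, 31, A)]$. On $a^T$ with
$T \geq 1$, the stack is $A^{T-1}a$ when $\#$ arrives. So $a^{31}$ is accepted, but no longer word is.
There are $31$ stacks of height at most $4$. Within $31$ moves, therefore, either a stack repeats, and
we are done, or the height reaches $5$.

In the latter case, consider the run until this first happens, and take the last time at which it has
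each of the heights $1, \ldots, 5$. Nonempty stacks have only four representations, so two of these
times $i < i'$ satisfy $\vec g_i = \vec g_{i'}$. Let $\bar s$ be the stack at time $i$. From time $i+1$
to time $i'$, the height exceeds $|\bar s|$. So these moves pop no symbol of $\bar s$, and they turn
$\bar s$ into some $\bar s\bar z$. Now $h(\bar s) = h(\bar s\bar z)$ implies
$h(\bar s\bar v) = h(\bar s\bar z\bar v)$ for all $\bar v$, and under (C1) each move depends only on the
representation of the stack. Hence these moves repeat forever, and the representations are periodic
from index $i \leq 31$ on.
\end{proof}

\end{document}
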